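# Variable Selection with Gaussian Predictors and Unknown Error Density: the Computational Price of Adaptation under a Lattice Assumption

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Minimum entropy methods select variables in linear regression without a model for the errors. We ask whether ignorance of the error density can cost computation even when it costs no information. We study sparse regression on $p$ independent standard normal predictors, with bounded error densities that obey a quantitative entropy inequality and with all parameters fixed powers of $p$. Up to factors $p^{o(1)}$, we determine the sample size needed for exact selection in four settings: the density is known or unknown, and computation is unrestricted or polynomial. The two polynomial-time lower bounds assume that continuous learning with errors is hard, which follows from the worst-case quantum hardness of lattice problems. All other bounds are unconditional. Under this assumption, there are ranges of sample sizes in which selection is easy when the density is known, and possible but intractable when it is not. For a topologically generic fixed density near the normal, and along a subsequence of dimensions, adaptation even leaves the statistical exponent unchanged while raising the polynomial-time exponent.

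*Key words:* adaptive estimation, computational lower bound, entropy inequality, learning with errors, sample complexity, variable selection

## 1. Introduction

A basic result of semiparametric theory is that the error density need not be known. For a fixed number of parameters and finite Fisher information, a centre of symmetry or a regression slope can be estimated as efficiently without the density as with it (Stone, 1975; Bickel, 1982). Chen *et al.* (2014) carried this principle over to variable selection. They observed that a wrong coefficient vector increases the entropy of the residual, minimized a penalized kernel estimate of that entropy, and proved an oracle property in fixed dimension. They left the case of many predictors open.

With many predictors, a new question appears. The entropy criterion is not convex, and its value depends on the very density that we do not know. Suppose that a statistician who knows the density can find the true model quickly, and that one who does not know it can find the model by exhaustive search. Can the second statistician also do so quickly?

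Earlier work treats two related issues. The first is the statistical cost of adaptation in finite samples. Compton & Valiant (2025) showed that it can be polynomial in location estimation, using densities with randomly placed steps. Benchmarks for a known density were given by Gupta *et al.* (2022) for location, and by Scarlett & Cevher (2017) and Ndaoud & Tsybakov (2020) for selection.

The second issue is computation. Feng *et al.* (2024) found the most efficient convex loss, and Compton & Schramm (2026) studied algorithms and computational thresholds for adaptive and heteroskedastic regression. Diakonikolas *et al.* (2025, 2026) gave computational barriers for regression with contaminated responses. Lattice assumptions yield hardness for periodic link functions (Song *et al.*, 2021) and for sparse regression with ill-conditioned designs (Gupte *et al.*, 2024). We know of no earlier result in which a tractable regression problem becomes intractable, while remaining solvable, only because the error density is withheld.

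We prove such a result for independent standard normal predictors, and we find the exact exponents. Suppose that at most $s$ coefficients are non-zero, each of size at least $a$. We quantify the entropy inequality by two numbers. Up to constants, $\gamma$ bounds from below the growth of the residual entropy at the scale of one omitted variable, and $\tau$ bounds its growth at all larger scales. Let these parameters be fixed powers of $p$ with $sa^2\le\tau\le\gamma<1$. Up to factors $p^{o(1)}$, the sample sizes needed for exact selection are as follows. The lower bounds in the last column assume the hardness of continuous learning with errors (Bruna *et al.*, 2021).

*Table 1. Sample sizes for exact selection*

| | Unrestricted computation | Polynomial time |
|---|---|---|
| Density known | $N_1=\dfrac{s}{\gamma}$ | $N_2=\dfrac{s}{\tau}$ |
| Density unknown | $N_3=\min\Big\{N_4,\ \dfrac{s+s^{1/2}a^{-1/2}}{\gamma}\Big\}$ | $N_4=\min\Big\{\dfrac1{a^{2}},\ \dfrac{s+s^{1/4}a^{-1/2}}{\tau}\Big\}$ |

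The entry $N_4$ can exceed both $N_2$ and $N_3$ by a power of $p$. Under the assumption, the answer to our question is therefore no.

Section 2 quantifies the entropy inequality and constructs the selectors. Section 3 states the upper bounds, the matching lower bounds and a theorem for one fixed density. Section 4 discusses the limits of the results. The conditions, lemmas and proofs are in the Appendix.

## 2. The entropy inequality and the selectors

Consider the model

$$y_i=X_i'\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the $X_i\sim N(0,I_p)$ and the $\epsilon_i\sim f$ are all independent. The coefficient vector belongs to

$$\mathcal B=\{\beta:\ \|\beta\|_0\le s,\ \ \|\beta\|_2\le1,\ \ |\beta_j|\ge a\text{ whenever }\beta_j\ne0\}.$$

Put $\mathcal A=\{j:\beta_j\neq0\}$ and $\delta=a\sqrt s$. A *selector* $\hat{\mathcal A}$ is a randomized rule that draws $n=n(p)$ observations and returns a set of indices. Its error at $f$ is

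$$\operatorname{err}(\hat{\mathcal A},f)=\sup_{\beta\in\mathcal B}\Pr(\hat{\mathcal A}\ne\mathcal A).$$

A selector is *informed* if it may use $f$, and *blind* otherwise. Either kind may use $s$, $a$, $\tau$ and $\gamma$.

Let $\phi_r$ be the $N(0,r^2)$ density, $\phi=\phi_1$ and $f_r=f*\phi_r$. If $\|b-\beta\|_2=r$, the residual $y_1-X_1'b$ has density $f_r$. We use the quadratic entropy $H(r)=-\log\int f_r^2$ of Erdogmus & Principe (2002). Define

$$Q_f(r)=\int (f_r')^2,\qquad S_f(r)=r^2Q_f(r).$$

The heat equation gives

$$\frac{dH(r)}{d\log r}=\frac{2S_f(r)}{\int f_r^2}>0. \tag{2}$$

This is the quadratic analogue of the entropy inequality of Chen *et al.* (2014). We call $S_f$ the *entropy slope* and consider the class of densities

$$\mathcal F=\Big\{f:\ f\le1,\ \ \int_{-1}^1f\ge\tfrac12,\ \ S_f(a)\ge\gamma,\ \ \min_{a\le r\le2}S_f(r)\ge\tau\Big\}. \tag{3}$$

The first two conditions fix the scale. They keep the denominator in (2) between two positive constants for $r\le2$. No symmetry, smoothness or moment condition is imposed.

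### 2.1. The update for a known error density

Attach to each observation an artificial predictor $Z_i\sim N(0,1)$. For a trial value $b$ and a bandwidth $r$, let

$$R_i=y_i-X_i'b+rZ_i .$$

A *score* is any function $\psi$ with $\int\psi^2=1$. Its *quality* is $q(b,\psi)=E\{Z_1\psi(R_1)\}$. By a Gaussian identity of the kind used by Brillinger (1983),

$$E\{X_1\psi(R_1)\}=q(b,\psi)\,(\beta-b)/r. \tag{4}$$

The artificial predictor thus reveals the unknown factor in (4).

From a fresh batch of $m$ observations, compute median-of-means estimates $\hat v$ of the left side of (4) and $\hat q$ of $q(b,\psi)$. Use failure probability $p^{-3}$ for each coordinate. The *update* is

$$b^+=b+r\hat v/\hat q. \tag{5}$$

An informed selector uses the score $\psi=-f_{2r}'/\|f_{2r}'\|_2$.

### 2.2. The update for an unknown error density

A blind selector replaces the density by a kernel estimate from the residuals, as in profile likelihood. On a separate batch of $m$ observations it computes

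$$\hat f(u)=\frac1m\sum_{i=1}^m\phi_r(u-R_i),\qquad \psi=-\hat f'/\|\hat f'\|_2, \tag{6}$$

and then applies (5). This score need not be consistent. By (4), a small correlation with the true derivative already gives the correct direction.

### 2.3. Computations and tuning

Both procedures below start at $b_0=0$ and use fresh batches in every round.

*The annealed selector.* In round $l=0,1,\dots$, take $r=2^{-l}$ and apply (5) at $b_l$. Obtain $b_{l+1}$ by setting to zero the coordinates of $b^+$ of size at most $r/(10\sqrt s)$. After the first round with $r\le\delta$, return $\{j:|b_j^+|>a/2\}$. This takes polynomial time.

*The exhaustive selector.* Fix $r=a/2$. Let $\mathcal N$ be the set of $s$-sparse vectors with coordinates in $(r/\sqrt s)\mathbb Z\cap[-1,1]$. Round $l$ has three steps.

1. Form a score $\psi_b$ for each $b\in\mathcal N$ with $\|b-b_l\|_\infty\le2^{-l}+r$.
2. On a new batch, estimate each $q(b,\psi_b)$ by median of means, with failure probability $1/(p|\mathcal N|)$.
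3. Apply (5) to the pair $(b,\psi_b)$ with the largest estimate, and call the result $b_{l+1}$.

As soon as $2^{-l}<a/2$, return the coordinates of $b_l$ that exceed $a/2$ in size.

The batch size is $m=\lceil2M\log^5p\rceil$, where $M$ is as follows.

| | Annealed | Exhaustive |
|---|---|---|
| Informed | $s/\tau$ | $s/\gamma$ |
| Blind | $(s+\sqrt{s/\delta})/\tau$ | $(s+\sqrt{s/a})/\gamma$ |

## 3. Asymptotic properties of the selectors

All limits are taken as $p\to\infty$. Condition (a) in the Appendix is model (1). Condition (b) says that $s$, $a$, $\tau$ and $\gamma$ are fixed powers of $p$ with $sa^2\le\tau\le\gamma<1$. Condition (c) is the lattice assumption.

### 3.1. The four sample sizes

**Theorem 1.** *Suppose that conditions* (a) *and* (b) *hold. For each entry $N_i$ of Table 1, there is a selector of the corresponding type that uses at most $N_i\log^7p$ observations for large $p$ and satisfies*

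$$\sup_{f\in\mathcal F}\operatorname{err}(\hat{\mathcal A},f)\to0.$$

**Theorem 2.** *Suppose that conditions* (a) *and* (b) *hold, and fix $\eta>0$.*

(i) *Every informed selector with $n\le p^{-\eta}N_1$, and every blind selector with $n\le p^{-\eta}N_3$, has $\sup_{f\in\mathcal F}\operatorname{err}(\hat{\mathcal A},f)\to1$.*

(ii) *Assume also condition* (c). *Every informed polynomial-time selector with $n\le p^{-\eta}N_2$, and every blind polynomial-time selector with $n\le p^{-\eta}N_4$, has $\sup_{f\in\mathcal F}\operatorname{err}(\hat{\mathcal A},f)>1/3$ for infinitely many $p$.*

*Both statements hold already on a subclass of $\mathcal F$ on which $f/\phi\to1$ uniformly.*

*Remark 1.* The densities used in (ii) contain two kinds of structure. A fine periodic ripple identifies $\beta$, but it is of use only very near $\beta$. Oscillations at each coarser scale lead an informed algorithm towards $\beta$. These oscillations have random signs, so a blind algorithm needs more data to follow them.

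To prove hardness, we replace the design by one that is computationally indistinguishable from it, and on which the ripple cannot separate exponentially many coefficient vectors. This adapts the lossy-matrix argument of cryptography (Goldwasser *et al.*, 2010). An information inequality on the new design then gives the exact exponents.

*Remark 2.* For $f\le1$, de Bruijn's identity shows that the Shannon entropy of $f_r$ has logarithmic derivative $r^2\int(f_r')^2/f_r\ge S_f(r)$. Hence Theorem 2 also holds for the larger class obtained by using Shannon entropy in (3). We claim Theorem 1 only for $\mathcal F$.

### 3.2. A fixed error density

Classical adaptation concerns one density that does not change with the sample size. The next theorem is of that kind. It also shows that the entire loss can be computational.

Let $\mathcal D$ be the set of continuous densities with $\frac34\phi\le f\le\frac54\phi$. It is a complete metric space under the uniform distance. The *cosine selector* is the exhaustive selector with $M=s/\gamma$ and with the same score for every $b$, namely

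$$\psi^\circ(u)\ \propto\ -\cos(2\pi u/a)\,1\{-2\le u\le-1\}.$$

This selector is blind.

**Theorem 3.** *Suppose that conditions* (a)–(c) *hold with $\tau=\gamma$. Put $N=s/\gamma$ and fix $\eta>0$. There is a dense $G_\delta$ set of densities $f\in\mathcal D$ with the following property. For every blind polynomial-time selector $\hat{\mathcal A}$ with $n\le p^{-\eta}N_4$, there is an infinite sequence of dimensions $p$ along which:*

(i) *every selector with $n\le p^{-\eta}N$, even an informed and unrestricted one, has error greater than $1/3$ at $f$;*

(ii) *the informed annealed selector and the blind cosine selector use at most $N\log^7p$ observations, and their errors at $f$ tend to zero;*

(iii) $\operatorname{err}(\hat{\mathcal A},f)>1/3$.

Along this sequence, either knowledge of $f$ or unlimited computation suffices to reach the optimal exponent. The selector that has neither still fails with $p^{-\eta}N_4$ observations.

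### 3.3. The relative efficiency

Among polynomial-time selectors, and under condition (c), the factor lost by not knowing $f$ is, up to $p^{o(1)}$,

$$\frac{N_4}{N_2}=\min\Big\{\frac{\tau}{sa^2},\ 1+s^{-3/4}a^{-1/2}\Big\}.$$

It can be made larger than any given power of $p$ by taking $a$ small. In the first two examples, $s=\lfloor p^{0.2}\rfloor$ and $a=p^{-0.7}$.

*A range where selection is possible but intractable.* Let $\gamma=p^{-0.05}$ and $\tau=p^{-0.3}$. The exponents of $N_1,\dots,N_4$ are $0.25$, $0.5$, $0.5$ and $0.7$. With $p^{0.6}$ observations, the model can be found quickly when $f$ is known. When $f$ is unknown it can still be found, but not in polynomial time.

*No gain over the normal-error rate.* Let $\tau=\gamma=p^{-1}$. Then $N\asymp p^{1.2}$ in Theorem 3, whereas $N_4\asymp a^{-2}=p^{1.4}$. Up to logarithms, the latter is the sample size needed under standard normal errors.

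*Regular errors.* A fixed density $f\le1$ with finite Fisher information has $S_f(r)=O(r^2)$, so it eventually lies outside $\mathcal F$. This covers the normal, $t$, logistic and Cauchy examples of Chen *et al.* (2014). Our results do not conflict with classical adaptation for such densities.

## 4. Concluding remarks

The entropy inequality identifies the true model, but its quantitative form has two separate roles. An exhaustive search can exploit a large entropy slope at one fine scale. Under condition (c), the polynomial-time exponents over $\mathcal F$ depend only on the bound $\tau$ that holds across scales, however large $\gamma$ is. Knowledge of the density makes weak slopes easier to use, and so it can matter for computation even where it does not change the statistical exponent.

The results concern exponents and not constants, and they are proved for independent normal predictors. The hard densities oscillate, so we make no claim for unimodal or log-concave errors. We also do not analyse the particular penalized estimator of Chen *et al.* (2014), although Theorem 2 applies to any polynomial-time implementation of it.

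## Appendix

### Conditions

(a) The observations follow (1), with $\beta\in\mathcal B$.

(b) We have $s=\lfloor p^{\theta_1}\rfloor$, $a=p^{-\theta_2}$, $\tau=p^{-\theta_3}$ and $\gamma=p^{-\theta_4}$. The $\theta_i$ are fixed positive rationals with $\theta_1<1$ and $\theta_4\le\theta_3\le2\theta_2-\theta_1$.

(c) For a unit vector $U\in\mathbb R^k$ and $\nu>0$, let $P_{U,\nu}$ have density proportional to

$$e^{-\|x\|^2/2}\sum_{j\in\mathbb Z}\exp\{-(\sqrt k\,U'x-j)^2/(2\nu^2)\}.$$

Let $U$ be uniform on the sphere. For all fixed positive integers $C_1,C_2$, with $\nu=k^{-C_1}$, no randomized polynomial-time algorithm distinguishes a sample from $P_{U,\nu}$ from a sample from $N(0,I_k)$ with advantage at least $k^{-C_2}$ for all large $k$.

*Remark 3.* Condition (c) is the hardness of homogeneous continuous learning with errors. Bruna *et al.* (2021) give a polynomial-time quantum reduction to this problem from the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors. It applies when the frequency is at least $2\sqrt k$, the noise parameter is in $(0,1)$, and their ratio is polynomially bounded. In their normalization, our frequency is $\sqrt{2\pi k}$ and our noise parameter is $\sqrt{2\pi}\,\nu$.

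A polynomial-time selector is a finite program that runs in time polynomial in $p$. As usual, it handles real numbers to polynomially many bits, and we suppress rounding. An informed program may query the values of $f$ and $f_r'$.

Below, $c$ and $C$ are positive constants that do not depend on $p$, and $p$ is large. We use two standard facts.

* From $m\ge C\log(1/\alpha)$ independent copies of a variable with variance at most one, median of means has error at most $C\{\log(1/\alpha)/m\}^{1/2}$ with probability at least $1-\alpha$, for $\alpha\le1/2$ (Lugosi & Mendelson, 2019).
* By Fano's inequality, a uniform element of a set of size $T$ is recovered with probability at most $(\mathrm I+\log2)/\log T$, where $\mathrm I$ is its mutual information with the data.

### Upper bounds

**Lemma 1.** *The function $Q_f$ is non-increasing, and*

$$\int f_r'f_t'=Q_f\big(\{(r^2+t^2)/2\}^{1/2}\big).$$

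*If $\int_{-1}^1f\ge1/2$, then $Q_f(2)\ge c$.*

*Proof.* If $\varphi$ is the characteristic function of $f$, Plancherel's theorem gives

$$\int f_r'f_t'=\frac1{2\pi}\int\omega^2|\varphi(\omega)|^2e^{-(r^2+t^2)\omega^2/2}\,d\omega.$$

This proves the first two claims. For the third, $f_2(0)\ge c_1:=\phi_2(1)/2$. Since $\int f_2=1$, there is $u\in[0,2/c_1]$ with $f_2(u)\le c_1/2$. The Cauchy–Schwarz inequality on $[0,u]$ gives $Q_f(2)\ge c_1^3/8$. □

**Lemma 2.** *Let $f\le1$, let $\psi$ be a score, and put $\rho^2=r^2+\|\beta-b\|_2^2$. Then* (4) *holds and*

$$q:=q(b,\psi)=-r\int\psi f_\rho'.$$

*There is $\lambda=C(\log p/m)^{1/2}$ such that, if $m\ge C\log p$ and $q\ge2\lambda$, then with probability at least $1-2p^{-2}$,*

$$\|b^+-\beta\|_\infty\le\frac{2\lambda}{q}\,(r+\|b-\beta\|_\infty). \tag{7}$$

*Proof.* Let $\Delta=\beta-b$ and $V=X_1'\Delta+rZ_1$. Then $E\{(X_1,Z_1)\mid V\}=(\Delta,r)V/\rho^2$. Since $v\phi_\rho(v)=-\rho^2\phi_\rho'(v)$, we also have $E\{V\psi(\epsilon_1+V)\}=-\rho^2\int\psi f_\rho'$. This proves the identities.

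Conditioning on $(X_1,Z_1)$ and using $f\le1$ shows that every coordinate of $(X_1,Z_1)\psi(R_1)$ has second moment at most one. So all $p+1$ estimates are within $\lambda$ of their targets with the stated probability. On that event,

$$|r\hat v_j/\hat q-\Delta_j|=|r\hat v_j-\Delta_j\hat q|/\hat q\le2\lambda(r+|\Delta_j|)/q.\qquad\square$$

**Lemma 3.** *Let $f\le1$, $\|b-\beta\|_2\le r$ and $S_f(2r)\ge\sigma$. The informed score has quality at least $\sqrt\sigma/2$. With probability at least $1-16/(m\sigma)-\log^{-2}p$, the blind score* (6) *has quality at least*

$$c\,\{\min(\sigma,mr\sigma^2)\}^{1/2}/\log p .$$

*Proof.* Here $\rho^2\le2r^2$. By Lemmas 1 and 2, the informed score has quality

$$r\,Q_f\big(\{(\rho^2+4r^2)/2\}^{1/2}\big)\big/Q_f(2r)^{1/2}\ \ge\ rQ_f(2r)^{1/2}\ \ge\ \sqrt\sigma/2 .$$

For the blind score, put $t^2=\rho^2+r^2$ and $Q_*=Q_f(\{\rho^2+r^2/2\}^{1/2})$. Then $E\hat f=f_t$, $Q_f(t)\le Q_*$ and $S_*:=r^2Q_*\ge\sigma/4$. The variable

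$$\int\hat f'f_\rho'=-\frac1m\sum_if_t''(R_i)$$

has mean $Q_*$. Its variance is at most $m^{-1}\int(f_t'')^2\le Q_*/(mr^2)$, by Plancherel's theorem and the inequality $\omega^2e^{-r^2\omega^2/2}\le r^{-2}$. Also,

$$E\|\hat f'\|_2^2\le Q_f(t)+\|\phi_r'\|_2^2/m\le Q_*+1/(mr^3).$$

By the inequalities of Chebyshev and Markov, with the stated probability,

$$q=\frac{r\int\hat f'f_\rho'}{\|\hat f'\|_2}\ge\frac{S_*}{2\{S_*+1/(mr)\}^{1/2}\log p}.$$

This implies the claim. □

*Proof of Theorem 1.* Put $q_0=(s/m)^{1/2}\log p$. If $q\ge q_0/2$, then (7) gives

$$\|b^+-\beta\|_\infty\le(r+\|b-\beta\|_\infty)/(20\sqrt s). \tag{8}$$

Every annealed round has $r>\delta/2$ and $S_f(2r)\ge\tau$. Every exhaustive round has $S_f(2r)\ge\gamma$. With the batch sizes of Section 2.3, Lemma 3 therefore gives quality at least $q_0$ at any fixed $b$ with $\|b-\beta\|_2\le r$, except with probability $2\log^{-2}p$. There are $O(\log p)$ rounds. Conditioning on earlier batches, we see that all the events used below hold with probability $1-o(1)$, uniformly over $\mathcal F$ and $\mathcal B$.

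For the annealed selector, suppose that $\|b_l-\beta\|_2\le r=2^{-l}$, as is true for $l=0$. By (8), $\|b^+-\beta\|_\infty\le r/(10\sqrt s)$. Thresholding removes every coordinate outside $\mathcal A$, and leaves an error of at most $r/(5\sqrt s)$ in the others. Hence $\|b_{l+1}-\beta\|_2\le r/2$. In the last round $\|b^+-\beta\|_\infty\le a/10$, so the output is $\mathcal A$.

For the exhaustive selector, round $\beta$ towards zero to obtain $\beta^\circ\in\mathcal N$ with $\|\beta^\circ-\beta\|_2\le r$. Suppose that $\|b_l-\beta\|_\infty\le2^{-l}$ and $2^{-l}\ge r$. Then $\beta^\circ$ is a candidate, and its score has quality at least $q_0$. As $\log|\mathcal N|\le Cs\log p$, all estimated qualities have error at most $C(s\log p/m)^{1/2}\le q_0/4$. The chosen pair therefore has quality at least $q_0/2$. By (8),

$$\|b_{l+1}-\beta\|_\infty\le(2r+2\cdot2^{-l})/20\le2^{-l-1}.$$

By induction the output is $\mathcal A$.

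Finally, make one blind update with $b=0$, $r=1$ and $m=\lceil a^{-2}\log^5p\rceil$. Lemmas 1 and 3 give quality at least $c/\log p$. Then (7) gives $\|b^+-\beta\|_\infty<a/2$, so thresholding at $a/2$ finds $\mathcal A$.

Each procedure uses $O(m\log p)$ observations. Since $\sqrt{s/\delta}=s^{1/4}a^{-1/2}$, taking the best procedure of each type gives Table 1. □

### The hard densities

Call $f_0=(1+\chi)\phi$ a *base density* if $\|\chi\|_\infty<1/4$ and $\chi=\chi_0-\int\chi_0\phi$. Here $\chi_0$ is bounded, continuous and piecewise linear, with finitely many rational knots and rational values at the knots. Base densities are dense in $\mathcal D$: shrink $f/\phi-1$ slightly and approximate it on a large interval. Fix one such $f_0$; constants may now depend on it. For Theorem 2 we take $f_0=\phi$.

Put

$$A=\sqrt\tau\log^2p,\qquad B=\sqrt\gamma\log^2p,\qquad w_l=100\cdot2^la\quad(0\le l\le L),$$

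where $L$ is the largest integer with $w_L\le\sqrt\tau\log p$. Then $0\le L\le C\log p$.

*Level* $l$ consists of $\lfloor1/\{2(L+1)w_l\}\rfloor$ consecutive intervals of length $w_l$, starting at $l/(L+1)$. We call these intervals *cells*. The levels lie in $[0,1]$ and are at least $1/(2L+2)$ apart. For a cell $J=[u_J,u_J+w_l]$ and signs $\xi_J\in\{-1,1\}$, let

$$g_J(u)=\sin\{2\pi(u-u_J)/w_l\}\,1\{u\in J\},\qquad G_l=\sum_{J\text{ in level }l}\xi_Jg_J .$$

Random signs on disjoint cells are a standard device in nonparametric testing (Ingster & Suslina, 2003). Define

$$f_\xi(u)=f_0(u)+\sum_{l=0}^LA_lG_l(u)+B_0\,\phi(u)\sin(2\pi u/a), \tag{9}$$

where $A_l=A$ for $l\ge1$. The *periodic family* has $(A_0,B_0)=(A,B)$. The *aperiodic family* has $(A_0,B_0)=(B,0)$.

All the perturbations integrate to zero, and $|f_\xi-f_0|\le CB\phi$ with $B\to0$. Thus $f_\xi\in\mathcal D$, even if the $\xi_J$ range over $[-1,1]$. Every member of $\mathcal D$ satisfies the first two conditions of (3). We also have $\int|f_\xi'|\le C/a$.

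**Lemma 4.** *For every choice of signs in either family, $f=f_\xi$ satisfies $S_f(a)\ge2\gamma$ and $\min_{a\le r\le2}S_f(r)\ge2\tau$. In the periodic family it also satisfies*

$$-\frac a2\int\psi^\circ f_\rho'\ge2\sqrt\gamma\qquad(a/2\le\rho\le a). \tag{10}$$

*Proof.* Let $w_l/200\le r\le w_l/100$. For a cell $J$ of level $l$, put $u_1=u_J+w_l/4$ and $u_2=u_1+w_l/2$. Then $|G_l(u_1)-G_l(u_2)|=2$. We bound the other contributions to $f_r(u_1)-f_r(u_2)$.

* Since $G_l$ is $(2\pi/w_l)$-Lipschitz, convolution with $\phi_r$ changes it by at most $0.07$.
* By Chebyshev's inequality, the other levels contribute at most $C(L+1)^2r^2=o(A)$.
* Since $w_l/2$ is a multiple of $a$, the first and last terms of (9) change by at most $Cw_l=o(A)$ under a shift of $w_l/2$. This remains true after convolution.

Hence $|f_r(u_1)-f_r(u_2)|\ge A_l$, and $\int_J(f_r')^2\ge2A_l^2/w_l$. Summing over the cells gives

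$$S_f(r)\ge cA_l^2/\log p.$$

This is at least $2\tau$ on $[a,w_L/100]$. For $w_L/100\le r\le2$, Lemma 1 gives $S_f(r)\ge cr^2\ge2\tau$. In the aperiodic family, the case $l=0$, $r=a$ gives $S_f(a)\ge2\gamma$.

In the periodic family, put $\omega=2\pi/a$. Uniformly for $-2\le u\le-1$ and $a/2\le\rho\le a$,

$$f_\rho'(u)=B\omega e^{-\omega^2\rho^2/2}\phi(u)\cos(\omega u)+O(1).$$

Indeed, $f_0'$ is bounded, and the levels contribute at most $(C/a)\rho^2$ because they lie at distance at least one from $u$. In the convolution of the last term of (9), replacing $\phi(u-\rho Z)$ by $\phi(u)$ costs $O(B\omega\rho)=O(1)$. Since $\omega\rho\le2\pi$ and $B\omega\to\infty$, we obtain $S_f(a)\ge cB^2$. Likewise, the left side of (10) is at least $cB$. □

The next lemma bounds the increase in entropy caused by adding independent variables to the errors. Write $d(x)$ for the distance from $x$ to $\mathbb Z$.

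**Lemma 5.** *Let the signs be independent and uniform. Given $\xi$, let $\epsilon_1,\dots,\epsilon_n$ be independent with density $f_\xi$. Let $W_1,\dots,W_n$ be independent and identically distributed, independent of $(\xi,\epsilon)$, with $EW_1^2\le\mu^2$. Then*

$$\mathrm I(W;W+\epsilon)\le n(\log p)^C\{\mu^2+\tau\min(1,n\tau\mu)+\mathcal E\}, \tag{11}$$

*where $\mathcal E=\gamma\,E\,d(W_1/a)^2$ in the periodic family and $\mathcal E=\gamma\min(1,n\gamma a)$ in the aperiodic family. For fixed signs, the same bound holds with both minima replaced by one.*

*Proof.* Put $Y=W+\epsilon$. The chain rule and independence give

$$\mathrm I(W;Y)\le\sum_i\mathrm I(W_i;Y,W_{-i})=n\,\mathrm I(W_1;W_1+\epsilon_1\mid\epsilon_{-1}).$$

Because (9) is affine in $\xi$, the conditional density of $\epsilon_1$ given $\epsilon_{-1}$ is $\bar f=f_{\bar\xi}$, where $\bar\xi=E(\xi\mid\epsilon_{-1})$. Therefore

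$$\mathrm I(W;Y)\le n\,E\,\mathrm{KL}\{\bar f(\cdot-W_1)\,\|\,\bar f\}. \tag{12}$$

We claim that, for every real $w$,

$$\mathrm{KL}\{\bar f(\cdot-w)\|\bar f\}\le Cw^2+CB_0^2\,d(w/a)^2+C(L+1)\sum_lA_l^2\min\Big(1,\frac{w^2}{w_l^2}\Big)\,w_l\sum_{J\text{ in level }l}\bar\xi_J^{\,2}. \tag{13}$$

For $|w|>1$, the bounds $\frac34\phi\le\bar f\le\frac54\phi$ show that the divergence is at most $Cw^2$. For $|w|\le1$, bound it by

$$\frac43\int\frac{\{\bar f(u-w)-\bar f(u)\}^2}{\phi(u)}\,du$$

and treat the terms of (9) separately. The base contributes $Cw^2$, since $|f_0'(u)|\le C(1+|u|)\phi(u)$. The periodic term contributes at most $Cw^2+CB_0^2d(w/a)^2$. If $\bar G_l$ is $G_l$ with $\bar\xi$ in place of $\xi$, then $\bar G_l(\cdot-w)-\bar G_l$ is supported in $[-1,2]$. Its squared $L^2$ norm is at most $\min(4\|\bar G_l\|_2^2,\,w^2\|\bar G_l'\|_2^2)$. This proves (13).

For a cell $J$ of level $l$, Pinsker's inequality and independence of the signs give

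$$E\bar\xi_J^{\,2}\le2\,\mathrm I(\xi_J;\epsilon_{-1})\le2\,\mathrm I(\xi_J;\epsilon_{-1}\mid\xi_{-J})\le CnA_l^2w_l.$$

The last step compares $f_\xi$, in chi-squared divergence, with the density obtained by setting $\xi_J=0$.

Also, $W_1$ is independent of $\bar\xi$, and $E\min(1,W_1^2/w_l^2)\le\min(1,\mu/w_l)$. Hence the $l$th summand in (13) has expectation at most

$$CA_l^2\min\{1,\ nA_l^2\min(\mu,w_l)\}.$$

Substitution into (12) proves (11). For fixed signs, use $\bar\xi_J^{\,2}=1$. □

### Lower bounds

*Proof of Theorem 2*(i). Let $\mathcal A$ be a uniform subset of size $s$, and let $\beta_j=a$ on $\mathcal A$ and $\beta_j=0$ elsewhere. The variables $W_i=X_i'\beta$ are independent $N(0,\delta^2)$, and

$$\mathrm I(\mathcal A;X,y)=\mathrm I(\mathcal A;y\mid X)\le\mathrm I(W;W+\epsilon).$$

For an informed selector, fix any signs in either family. If $n\le p^{-\eta}N_1$, Lemma 5 bounds the information by $3n\gamma(\log p)^C=o(s)$.

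For a blind selector, use the aperiodic family with random signs. For $x,z>0$,

$$x\le p^{-\eta}\big(s+\sqrt{s/z}\big)\quad\Longrightarrow\quad x\min(1,xz)\le4p^{-\eta}s. \tag{14}$$

If $n\le p^{-\eta}N_3$, apply (14) with $(x,z)=(n\tau,\delta)$ and with $(x,z)=(n\gamma,a)$. As $n\delta^2\le p^{-\eta}s$, the information is again $o(s)$.

Since $\log\binom ps\ge s$, Fano's inequality shows that the average error tends to one. By Lemma 4, all the densities used belong to $\mathcal F$. □

Part (ii) of Theorem 2 follows from Lemma 4 and the next lemma.

**Lemma 6.** *Assume conditions* (a)–(c), *and let $\hat{\mathcal A}$ be either of the selectors in Theorem 2*(ii). *For infinitely many $p$, some density in the periodic family has $\operatorname{err}(\hat{\mathcal A},f_\xi)>1/3$.*

*Proof.* We may assume that $\eta<\theta_1$ and $n\ge1$. Suppose that, for all large $p$, the error is at most $1/3$ throughout the family. Consider dimensions $p=k^D$, where $D$ is a fixed integer with $D>4/\eta$ and $D>2/\theta_4$. Put

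$$t=\lfloor s/k\rfloor,\qquad K=16k,\qquad\mathcal C=[Ka,2Ka]^{tk}\times\{0\}^{p-tk}.$$

Every vector in $\mathcal C$ has norm at most $32k\sqrt\gamma=o(1)$, so $\mathcal C\subset\mathcal B$.

*Step 1: the selector yields an estimator.* Take $\lceil\log^2p\rceil$ batches of size $n$, with $n_1$ observations in all. Lay a grid of mesh $a/(n\log p)$ on $[Ka,2Ka]$. For each $j\le tk$ and each grid point $z$, run the selector on every batch with responses $y_i-zX_{ij}$. Accept $z$ if a majority of the runs omit $j$. Let $\hat\beta_j$ be any accepted point, or zero if there is none. Put $\hat\beta_j=0$ for $j>tk$.

Let $\beta\in\mathcal C$. If $|z-\beta_j|\ge a$, the modified coefficient vector lies in $\mathcal B$ and has $j$ in its support. Each run then omits $j$ with probability at most $1/3$.

Now let $z$ be the grid point nearest to $\beta_j$. Since $\int|f_\xi'|\le C/a$, the law of a batch is within total variation distance $C/\log p$ of the law in which the $j$th coefficient is zero. Each run therefore omits $j$ with probability at least $0.6$.

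Hoeffding's inequality and a union bound over polynomially many pairs $(j,z)$ give

$$\Pr(\|\hat\beta-\beta\|_\infty<a)\to1, \tag{15}$$

uniformly in $\beta\in\mathcal C$ and in the signs.

*Step 2: a test of the design.* Given an $n_1\times tk$ matrix, append $p-tk$ independent standard normal columns. Draw $\beta$ uniformly from $\mathcal C$. Draw uniform signs in the blind case, and take all signs equal to one in the informed case. Generate errors from $f_\xi$, form the responses and compute $\hat\beta$. Accept the matrix if $\|\hat\beta-\beta\|_\infty<a$.

The density (9) is explicit and has polynomially many pieces. It can be sampled, and queries about it answered, in polynomial time. So the test runs in time polynomial in $k$. By (15), it accepts a standard normal matrix with probability tending to one.

*Step 3: a design that the test rejects.* Divide the $tk$ columns into $t$ blocks of size $k$. Draw independent uniform unit vectors $U_1,\dots,U_t$. Given these, draw the rows $X_i^{(h)}$ of block $h$ from $P_{U_h,\nu}$, all independently. Choose $\nu=k^{-C_1}$ so small that $n_1t\nu^2\le1$.

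Put $v_h=a\sqrt k\,U_h$ and $V_{ih}=v_h'X_i^{(h)}/a$. The $V_{ih}$ are independent and symmetric, and their common law does not depend on the $U_h$. Completing the square shows that this law is a mixture of

$$N(\kappa j,\kappa\nu^2),\qquad j\in\mathbb Z,\qquad \kappa=k/(k+\nu^2),$$

with weights proportional to $\exp[-j^2/\{2(k+\nu^2)\}]$. Thus $EV_{ih}^2\le Ck$, and $V_{ih}$ differs from an integer by a centred variable with variance at most $C\nu^2$.

For $x\in\mathbb R^k$, define

$$\iota_h(x)=\begin{cases}x+2v_h&\text{if }\lfloor x'v_h/(2\|v_h\|_2^2)\rfloor\text{ is even},\\ x-2v_h&\text{otherwise.}\end{cases}$$

This map is an involution and preserves Lebesgue measure. Let $\beta^{(h)}$ be block $h$ of $\beta$. Call the block *ambiguous* if $\iota_h(\beta^{(h)})\in[Ka,2Ka]^k$. As $\|v_h\|_1\le ak$, a block fails to be ambiguous with probability at most $4\|v_h\|_1/(Ka)\le1/4$. The blocks are independent, so at least $t/2$ of them are ambiguous with probability tending to one.

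Condition on all the $U_h$ and on all the unordered pairs $\{\beta^{(h)},\iota_h(\beta^{(h)})\}$. The blocks that are not ambiguous are then determined. Each ambiguous block has the form

$$\beta^{(h)}=c_h+\zeta_hv_h,$$

where $c_h$ is determined. The $\zeta_h$ are independent uniform signs, independent of the design and the errors. After subtracting the determined part of the regression function, the responses are $W_i+\epsilon_i$, where

$$W_i=a\sum_{h\text{ ambiguous}}\zeta_hV_{ih}.$$

By symmetry of the $V_{ih}$, the law of $W$ given $\zeta$ does not depend on $\zeta$. Hence the $W_i$ are independent and identically distributed under the conditioning, and

$$EW_1^2\le Ca^2kt\le C\delta^2,\qquad E\,d(W_1/a)^2\le Ct\nu^2.$$

Apply Lemma 5 with $n_1$ observations. In the informed case, use $n\tau\le p^{-\eta}s$ and $\delta^2\le\tau$. In the blind case, use $n\delta^2\le p^{-\eta}s$ and (14) with $(x,z)=(n\tau,\delta)$. In both cases, still under the conditioning,

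$$\mathrm I(\zeta;X,y)\le\mathrm I(W;W+\epsilon)\le(\log p)^C(p^{-\eta}s+1)=o(t).$$

If at least $t/2$ blocks are ambiguous, Fano's inequality shows that $\zeta$ is recovered with probability $o(1)$.

On the other hand, the two values of an ambiguous block differ by $\|2v_h\|_\infty\ge2a$. So any $\hat\beta$ with $\|\hat\beta-\beta\|_\infty<a$ determines $\zeta$. The test therefore accepts this design with probability tending to zero.

*Step 4: contradiction.* Suppose that we receive $n_1$ vectors from one of the two laws in condition (c). Choose $h$ uniformly from $\{1,\dots,t\}$ and use the vectors as block $h$. Generate the earlier blocks as in Step 3, make the later blocks standard normal, and run the test. This does not require the hidden direction of block $h$.

The acceptance probabilities telescope over $h$. By Steps 2 and 3, the advantage is $\{1-o(1)\}/t\ge k^{-D}$ for all large $k$. This contradicts condition (c). □

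*Proof of Theorem 3.* Fix a blind polynomial-time selector $\hat{\mathcal A}$ with $n\le p^{-\eta}N_4$. Let $O(\hat{\mathcal A},p)$ be the set of $f\in\mathcal D$ such that:

1. $\min_{a\le r\le2}S_f(r)>\gamma$;
2. $\min_{a/2\le\rho\le a}\{-(a/2)\int\psi^\circ f_\rho'\}>\sqrt\gamma$;
3. the infimum of the errors at $f$ of all selectors using $\lfloor p^{-\eta}N\rfloor$ observations exceeds $1/3$;
4. $\operatorname{err}(\hat{\mathcal A},f)>1/3$.

This set is open. Indeed, uniform convergence in $\mathcal D$ implies $L^1$ convergence, by domination. Conditions 1 and 2 are open because $\|f_r'-g_r'\|_2\le\|f-g\|_1\|\phi_r'\|_2$. Conditions 3 and 4 are open because replacing $f$ by $g$ changes the probability of any event based on $n$ observations by at most $n\|f-g\|_1$.

For every $p_0$, the union $\bigcup_{p\ge p_0}O(\hat{\mathcal A},p)$ is dense. To see this, fix a base density $f_0$. For large $p$, every member of its periodic family satisfies conditions 1 and 2 by Lemma 4. It satisfies condition 3 by the informed case of the proof of Theorem 2(i). By Lemma 6, some member also satisfies condition 4 for infinitely many $p$. These members converge uniformly to $f_0$, and base densities are dense.

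There are only countably many programs. By Baire's theorem,

$$\bigcap_{\hat{\mathcal A}}\ \bigcap_{p_0}\ \bigcup_{p\ge p_0}O(\hat{\mathcal A},p)$$

is a dense $G_\delta$ subset of $\mathcal D$. For $f$ in this set and any $\hat{\mathcal A}$ as above, conditions 1–4 hold along an infinite sequence of dimensions.

Conditions 3 and 4 give statements (i) and (iii). Condition 1 puts $f$ in $\mathcal F$, so the proof of Theorem 1 applies to the informed annealed selector. By Lemma 2, condition 2 gives $q(\beta^\circ,\psi^\circ)>\sqrt\gamma\ge q_0$. This is the only property of the scores used in the proof for the exhaustive selector, so that proof applies to the cosine selector. This gives (ii). □
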